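\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RE}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\mf}{\mathfrak{m}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CN}{\mathcal{N}}
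\newcommand{\CU}{\mathcal{U}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sob}[1]{\|#1\|_{1,p}}
\newcommand{\tolaw}{\stackrel{\mathcal{L}}{\longrightarrow}}

\title{A short proof of Gaussian equivalence for CNN\\ with non-Gaussian weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Bassetti and De Palma: as the number of
channels grows, a convolutional neural network with i.i.d.\ centered weights
converges weakly to a Gaussian process in the space of continuous functions.
A single bound on a Sobolev norm, passed from one layer to the next, yields both
tightness and the moments needed to identify the limit. The argument also makes
the moment assumption independent of the depth and of the input dimension. For
Lipschitz activations, any moment of order greater than two is enough.
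\end{abstract}

\noindent\textbf{Keywords:} convolutional neural network; functional central
limit theorem; non-Gaussian weights; Sobolev norm; type 2 inequality.

\noindent\textbf{MSC2020:} Primary 60F17; 60G15. Secondary 68T07.

\bigskip

Wide neural networks with random weights behave like Gaussian processes. For
fully connected networks this goes back to \cite{Neal} with one hidden layer and
to \cite{Lee,Matthews} with several. Convergence in the space of continuous
functions was proved in \cite{Bracale} for Gaussian weights and in \cite{Hanin}
for weights with moments of all orders. Rates of convergence are studied, among
other places, in \cite{FHMNP,Celli,GKR}.

For convolutional neural networks (CNNs), finite-dimensional limits were obtained
in \cite{Garriga,Novak} with Gaussian weights and in \cite{GolikovYang} with more
general ones. Bassetti and De Palma \cite[Theorem~1.4]{BDP} recently proved
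functional convergence assuming only finitely many moments. The aim of this note
is to give a simpler proof of their theorem.

We work with the model of \cite{BDP}. It has $L$ hidden layers, inputs of
dimension $d$, and locally Lipschitz nonlinearities that grow at most like a
power $r\ge1$. In \cite{BDP}, the weights of layer $\ell$ need a moment of order
$qr^{L-\ell}$ for some $q>\max(2,d)$. Our Theorem~\ref{thm:main} reaches the same
conclusion from moments of order $qr$ (order $q$ in the last layer), for any
$q>2$.

The proof treats each channel as a function of the input and measures it in the
Sobolev space $W^{1,p}$ with $p>d$. This norm controls the modulus of continuity
and behaves well under composition with the nonlinearities. Being an $L^p$ norm,
it also obeys the square-root rule for random sums, however large $p$ is compared
with the number of moments of the weights. It therefore stays bounded in
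probability from layer to layer, which gives tightness. To identify the limit we
condition two layers back. Each linear projection then becomes a sum of i.i.d.\
terms, and a Taylor expansion of one characteristic function finishes the proof.

Section~\ref{sec:setup} contains the model, the statements and a comparison with
earlier proofs. The proofs are in Section~\ref{sec:proofs}.

\section{Convolutional networks and their Gaussian limit}\label{sec:setup}

Layer $\ell=0,\dots,L+1$ has $C_\ell$ channels and $N_\ell$ spatial positions.
For $\ell\le L$ we are given a mask $\CM_\ell$ with $M_\ell$ elements and
deterministic patch-extraction operators
\[
T^{(i,\ell)}_m:\RE^{N_\ell}\to\RE,\qquad m\in\CM_\ell,\quad i=1,\dots,N_{\ell+1}.
\]
They encode activation, pooling, padding and stride; see \cite{BDPL} for examples.

Channel $c$ of layer $\ell$ is a function
$h^{(\ell)}_c=(h^{(\ell)}_{c,1},\dots,h^{(\ell)}_{c,N_\ell})$ of the input
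$\bx=[x_{c,i}]\in\RE^{C_0\times N_0}$. It is defined by
$h^{(0)}_{c,i}(\bx)=x_{c,i}$ and
\begin{equation}\label{eq:net}
h^{(\ell+1)}_{c,i}(\bx)=\frac1{\sqrt{M_\ell C_\ell}}
\sum_{k=1}^{C_\ell}\sum_{m\in\CM_\ell}
W^{(\ell)}_{m,k,c}\,T^{(i,\ell)}_m\bigl(h^{(\ell)}_k(\bx)\bigr),
\qquad \ell=0,\dots,L.
\end{equation}
We put $d=C_0N_0$, fix a compact set $\CX\subset\RE^d$, and write $\|\cdot\|$ for
the Euclidean norm.

\begin{assumption}[Channels]\label{A:width}
The hidden widths $C_\ell=C_\ell(n)$, $1\le\ell\le L$, tend to infinity with $n$.
The rest of the architecture does not depend on $n$.
\end{assumption}

\begin{assumption}[Patch-extraction operators]\label{A:lip}
For some $r\ge1$ and $A>0$, each $T=T^{(i,\ell)}_m$ satisfies
\begin{equation}\label{eq:lip}
|T(z)-T(z')|\le A\bigl(1+\|z\|^{r-1}+\|z'\|^{r-1}\bigr)\|z-z'\|,
\qquad z,z'\in\RE^{N_\ell}.
\end{equation}
\end{assumption}

Taking $z'=0$ shows that, for some constant $A'$,
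\begin{equation}\label{eq:growth}
|T(z)|\le A'\bigl(1+\|z\|^r\bigr),\qquad z\in\RE^{N_\ell}.
\end{equation}

\begin{assumption}[Weights]\label{A:weights}
The weights $W^{(\ell)}_{m,k,c}$ are independent and centered. Their law depends
only on $\ell$ and has variance $\mf_2^{(\ell)}$. For some $q>2$,
\[
\E\bigl|W^{(\ell)}_{m,k,c}\bigr|^{s_\ell}<\infty,
\qquad\text{where}\quad s_0=\dots=s_{L-1}=qr,\quad s_L=q.
\]
\end{assumption}

\subsection{Gaussian equivalence in the space of continuous functions}

Let $\CU^{(1)}=h^{(1)}_1$, whose law does not depend on $n$. For
$\ell=1,\dots,L$, let $\CU^{(\ell+1)}$ be a centered $\RE^{N_{\ell+1}}$-valued
Gaussian process on $\CX$ with covariance
\begin{equation}\label{eq:kernel}
\CK^{(\ell+1)}_{i,j}(\bx,\by)=\frac{\mf_2^{(\ell)}}{M_\ell}\sum_{m\in\CM_\ell}
\E\Bigl[T^{(i,\ell)}_m\bigl(\CU^{(\ell)}(\bx)\bigr)\,
T^{(j,\ell)}_m\bigl(\CU^{(\ell)}(\by)\bigr)\Bigr].
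\end{equation}
The expectations are finite by \eqref{eq:growth}, because $\CU^{(1)}(\bx)$ has a
moment of order $2r$ and the later processes are Gaussian. We call $C^*$
\emph{admissible} for layer $\ell$ if it is any fixed positive integer when
$\ell\le L$, and equals $C_{L+1}$ when $\ell=L+1$.

\begin{theorem}[Functional Gaussian equivalence]\label{thm:main}
Suppose that Assumptions~\ref{A:width}, \ref{A:lip} and \ref{A:weights} hold. Let
$2\le\ell\le L+1$ and let $C^*$ be admissible. Then $\CU^{(\ell)}$ has a version
with continuous trajectories and, as $n\to\infty$,
\[
\bigl(h^{(\ell)}_1,\dots,h^{(\ell)}_{C^*}\bigr)\tolaw
\bigl(\CU^{(\ell)}_1,\dots,\CU^{(\ell)}_{C^*}\bigr)
\qquad\text{in }\CC(\CX,\RE^{C^*\times N_\ell})\text{ with the sup norm},
\]
where $\CU^{(\ell)}_1,\dots,\CU^{(\ell)}_{C^*}$ are independent copies of that
version.
\end{theorem}

Since $s_\ell\le qr^{L-\ell}$, this contains \cite[Theorem~1.4]{BDP}. The
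threshold $2$ for $q$ cannot be lowered. Indeed, take a scalar network with
$T^{(1,0)}_m(z)=z$ and $T^{(1,1)}_m(z)=|z|^r$. Then
$\CK^{(2)}(1,1)=\mf_2^{(1)}\E|W^{(0)}|^{2r}$, so the limit is not defined without
a moment of order $2r$. We do not treat the endpoint $q=2$.

\subsection{Finite-dimensional convergence}

The same proof covers \cite[Theorem~1.6]{BDP}, again with fewer moments.

\begin{theorem}[Finite-dimensional Gaussian equivalence]\label{thm:fd}
Replace Assumption~\ref{A:lip} by the requirement that the operators be
continuous and satisfy \eqref{eq:growth}. Then the convergence in
Theorem~\ref{thm:main} holds in the sense of finite-dimensional distributions.
\end{theorem}

\begin{remark}[Comparison with earlier proofs]
The proof in \cite{BDP} uses Rosenthal's inequality in two inductions, one for
moments and one for increments. It then combines a conditional Lyapunov theorem,
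a law of large numbers for exchangeable arrays, and a Kolmogorov--Chentsov
criterion on metric spaces. The proof in \cite{Hanin} treats Gaussian weights
first, passes to general weights by Lindeberg swapping, and establishes
equicontinuity separately. Here Proposition~\ref{prop:norm} is the only estimate
on the network, and Lemma~\ref{lem:clt} is the only limit theorem.

The tools are classical. Lemma~\ref{lem:type} expresses the type 2 property of
$L^p$. The use of type 2 in central limit theorems is due to Hoffmann-J{\o}rgensen
and Pisier \cite{HJP}; see Zinn \cite{Zinn} for Lipschitz processes. Sobolev norms
of wide networks appear in \cite{FHMNP} for Gaussian weights and in \cite{Soto}
for stable weights. Lemma~\ref{lem:clt} is a variant of the exchangeable central
limit theorem of \cite{BCRT}, which was applied to networks in
\cite{Matthews,Garriga}. Its proof uses conditional characteristic functions as in
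\cite{FFP,Jung}, and the two-particle criterion from propagation of chaos
\cite{Sznitman}. The Cram\'er--Wold induction over the layers follows
\cite{Matthews,BDP}. What we add is the propagation of one $W^{1,p}$ norm,
conditionally and in probability, with $p$ not limited by the moments of the
weights.
\end{remark}

\section{Proofs}\label{sec:proofs}

We bound the Sobolev norm of a channel in Subsection~\ref{sec:norm}. From this
bound we deduce finite-dimensional convergence in Subsection~\ref{sec:fd} and
tightness in Subsection~\ref{sec:tight}.

Decreasing $q$ if necessary, we assume $q\le3$. The letter $D$ denotes finite
deterministic constants that do not depend on $n$. Let $\CF_\ell$ be the
$\sigma$-field generated by the weights $W^{(j)}$ with $j<\ell$, so that $\CF_0$
is trivial. Layer $\ell$ is $\CF_\ell$-measurable, and the channels of layer
$\ell+1$ are i.i.d.\ given $\CF_\ell$. Conditional expectations given $\CF_\ell$
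are integrals over the remaining weights, so they require no unconditional
moments.

We write $X_n=O_\PP(1)$ if $(X_n)$ is bounded in probability. For $X_n\ge0$ and
any $\sigma$-fields $\CG_n$,
\begin{equation}\label{eq:markov}
\E[X_n\mid\CG_n]=O_\PP(1)\quad\Longrightarrow\quad X_n=O_\PP(1),
\end{equation}
because Markov's inequality gives
$\PP(X_n>a^2)\le\PP(\E[X_n\mid\CG_n]>a)+1/a$.

\subsection{Sobolev norm bounds}\label{sec:norm}

Fix a closed ball $Q\subset\RE^d$ containing $\CX$, and an even integer
$p>\max(d,qr)$. A Lipschitz function $f:Q\to\RE^N$ has bounded partial derivatives
almost everywhere, and we set
\[
\sob{f}^p=\sum_{i=1}^N\int_Q\Bigl(|f_i|^p+\sum_{j=1}^d|\partial_jf_i|^p\Bigr)\,d\bx.
\]
Thus $\sob{f}$ is the $L^p$ norm of $(f_i,\partial_jf_i)_{i,j}$, viewed as one
real function on $N(d+1)$ disjoint copies of $Q$, and this function depends
linearly on $f$. Since $p>d$, Morrey's inequality \cite[Section~5.6.2]{Evans}
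states that
\begin{equation}\label{eq:morrey}
\sup_{\bx\in Q}\|f(\bx)\|+
\sup_{\bx\ne\by\in Q}\frac{\|f(\bx)-f(\by)\|}{\|\bx-\by\|^{1-d/p}}\le D\sob{f}.
\end{equation}

Let $T$ satisfy \eqref{eq:lip}. Then $T\circ f$ is Lipschitz on $Q$. Applying
\eqref{eq:lip} to difference quotients gives
$|\partial_j(T\circ f)|\le A(1+2\|f\|^{r-1})\|\partial_jf\|$ almost everywhere.
Bound $\|f\|$ by \eqref{eq:morrey}, both here and in \eqref{eq:growth}, and take
$L^p$ norms. This gives
\begin{equation}\label{eq:comp}
\sob{T\circ f}\le D\bigl(1+\sob{f}^r\bigr).
\end{equation}
In particular, every channel is Lipschitz on $Q$. Its norm is a random variable,
since its difference quotients are continuous in the weights and the input.

Inequality \eqref{eq:comp} handles the nonlinear part of a layer, and the next
lemma handles the linear part. Only $s$ moments are needed, however large $p$ is.

\begin{lemma}[Random sums in $L^p$]\label{lem:type}
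Let $2\le s\le p$, let $f_1,\dots,f_\kappa\in L^p(\lambda)$ for a finite measure
$\lambda$, and let $W_1,\dots,W_\kappa$ be i.i.d.\ and centered with
$\E|W_1|^s<\infty$. Then
\[
\E\Bigl\|\sum_kW_kf_k\Bigr\|_p^s\le
(4p)^{s/2}\,\E|W_1|^s\,\Bigl(\sum_k\|f_k\|_p^2\Bigr)^{s/2}.
\]
\end{lemma}

\begin{proof}
Let $\varepsilon_k$ be independent uniform signs. For real $a_k$ we have
Khintchine's inequality
$\E(\sum_k\varepsilon_ka_k)^p\le(p\sum_ka_k^2)^{p/2}$. Indeed, when the power is
expanded only even exponents survive, and no term decreases if the signs are
replaced by standard Gaussians. For $g_k\in L^p(\lambda)$, integrate this
inequality and use the triangle inequality in $L^{p/2}(\lambda)$:
\[
\E\Bigl\|\sum_k\varepsilon_kg_k\Bigr\|_p^p
\le\int\Bigl(p\sum_kg_k^2\Bigr)^{p/2}d\lambda
\le\Bigl(p\sum_k\|g_k\|_p^2\Bigr)^{p/2}.
\]
By Jensen's inequality,
$\E\|\sum_k\varepsilon_kg_k\|_p^s\le(p\sum_k\|g_k\|_p^2)^{s/2}$.

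Now let $Z_k=W_k-W_k'$, where $(W'_k)$ is an independent copy of $(W_k)$, and take
the signs independent of both. Then $(Z_k)$ and $(\varepsilon_kZ_k)$ have the same
law. Use Jensen's inequality in $(W_k')$, then the last bound with $g_k=Z_kf_k$,
and then the triangle inequality in $L^{s/2}(\PP)$:
\[
\E\Bigl\|\sum_kW_kf_k\Bigr\|_p^s
\le\E\Bigl\|\sum_k\varepsilon_kZ_kf_k\Bigr\|_p^s
\le\E\Bigl(p\sum_kZ_k^2\|f_k\|_p^2\Bigr)^{s/2}
\le\E|Z_1|^s\Bigl(p\sum_k\|f_k\|_p^2\Bigr)^{s/2}.
\]
Finally, $\E|Z_1|^s\le2^s\E|W_1|^s$.
\end{proof}

\begin{proposition}[Propagation of the norm]\label{prop:norm}
For $\ell=1,\dots,L+1$,
\[
R^{(\ell)}_n:=\E\Bigl[\sob{h^{(\ell)}_1}^{s_{\ell-1}}\Bigm|\CF_{\ell-1}\Bigr]=O_\PP(1).
\]
\end{proposition}

\begin{proof}
Put $V^{(\ell)}_n=C_\ell^{-1}\sum_{k=1}^{C_\ell}\bigl(1+\sob{h^{(\ell)}_k}^{2r}\bigr)$.
Given $\CF_\ell$, formula \eqref{eq:net} expresses $h^{(\ell+1)}_1$ as a linear
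combination of fixed functions with i.i.d.\ centered coefficients.
Lemma~\ref{lem:type} and \eqref{eq:comp} therefore give
\[
R^{(\ell+1)}_n\le D\bigl(V^{(\ell)}_n\bigr)^{s_\ell/2},\qquad \ell=0,\dots,L.
\]
As $V^{(0)}_n$ is a constant, the claim holds for $\ell=1$. Suppose that it holds
for some $\ell\le L$. Since $2r\le s_{\ell-1}$, we have
$\E[V^{(\ell)}_n\mid\CF_{\ell-1}]\le2+R^{(\ell)}_n$. Hence
$V^{(\ell)}_n=O_\PP(1)$ by \eqref{eq:markov}, and the claim holds for $\ell+1$.
\end{proof}

\subsection{Conditional CLT and finite-dimensional convergence}\label{sec:fd}

For conditionally i.i.d.\ summands, the joint limit of two of them determines the
limit of the sum.

\begin{lemma}[Conditional CLT]\label{lem:clt}
Let $\kappa_n\to\infty$ and $2<q\le3$. Let $\xi_{n,1},\dots,\xi_{n,\kappa_n}$ be
real random variables that are i.i.d.\ and centered given a $\sigma$-field
$\CG_n$. Suppose that
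\begin{itemize}
\item[(i)] $\rho_n:=\E[|\xi_{n,1}|^q\mid\CG_n]=O_\PP(1)$;
\item[(ii)] $(\xi_{n,1},\xi_{n,2})\tolaw(\xi,\xi')$, where $\xi,\xi'$ are i.i.d.\
and $\sigma^2:=\E\xi^2<\infty$.
\end{itemize}
Then $S_n:=\kappa_n^{-1/2}\sum_k\xi_{n,k}\tolaw\CN(0,\sigma^2)$.
\end{lemma}

\begin{proof}
Let $v_n=\E[\xi_{n,1}^2\mid\CG_n]$. For $b>0$, the function
$g(u)=\min(u^2,b^2)-\E\min(\xi^2,b^2)$ is bounded and continuous, so (ii) gives
\[
\E\bigl[\E[g(\xi_{n,1})\mid\CG_n]^2\bigr]
=\E[g(\xi_{n,1})g(\xi_{n,2})]\longrightarrow(\E g(\xi))^2=0.
\]
Since $0\le u^2-\min(u^2,b^2)\le b^{2-q}|u|^q$, we also have
\[
|v_n-\sigma^2|\le\bigl|\E[g(\xi_{n,1})\mid\CG_n]\bigr|+b^{2-q}\rho_n+\E(\xi^2-b^2)_+.
\]
Letting $n\to\infty$ and then $b\to\infty$, we get from (i) that $v_n\to\sigma^2$
in probability.

Fix $t\in\RE$. The Taylor bound $|e^{\ii u}-1-\ii u+u^2/2|\le|u|^q$, applied to
one summand, gives
\[
\E[e^{\ii tS_n}\mid\CG_n]=\Bigl(1-\frac{z_n}{\kappa_n}\Bigr)^{\kappa_n},
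\qquad\text{where}\quad
\Bigl|z_n-\frac{t^2v_n}2\Bigr|\le|t|^q\kappa_n^{1-q/2}\rho_n.
\]
Thus $z_n\to t^2\sigma^2/2$ in probability. Since $(1-z/\kappa)^\kappa\to e^{-z}$
locally uniformly in $z\in\mathbb{C}$, the conditional characteristic function
tends to $e^{-t^2\sigma^2/2}$ in probability. It is bounded by one, so its
expectation has the same limit.
\end{proof}

\begin{proposition}[Finite-dimensional limits]\label{prop:fd}
Fix $\bx_1,\dots,\bx_P\in\CX$. For $\ell=1,\dots,L+1$ and admissible $C^*$, the
values of $h^{(\ell)}_1,\dots,h^{(\ell)}_{C^*}$ at these points converge jointly
in law to those of $C^*$ independent copies of $\CU^{(\ell)}$.
\end{proposition}

\begin{proof}
For $\ell=1$ the two laws are equal. Assume the claim for some $\ell\le L$, and
let $C^*$ be admissible for layer $\ell+1$. For
$\alpha\in\RE^{C^*\times N_{\ell+1}\times P}$, formula \eqref{eq:net} gives
\[
\sum_{c,i,\mu}\alpha_{c,i,\mu}h^{(\ell+1)}_{c,i}(\bx_\mu)
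=\frac1{\sqrt{C_\ell}}\sum_{k=1}^{C_\ell}\xi_{n,k},
\qquad
\xi_{n,k}=\sum_{m\in\CM_\ell}\sum_{c=1}^{C^*}W^{(\ell)}_{m,k,c}\,
\Phi_{m,c}\bigl(h^{(\ell)}_k\bigr),
\]
where
$\Phi_{m,c}(f)=M_\ell^{-1/2}\sum_{i,\mu}\alpha_{c,i,\mu}T^{(i,\ell)}_m(f(\bx_\mu))$.
We apply Lemma~\ref{lem:clt} with $\CG_n=\CF_{\ell-1}$.

Given $\CF_{\ell-1}$, each $\xi_{n,k}$ is the same function of the weights
$W^{(\ell-1)}_{\cdot,\cdot,k}$ entering channel $k$ and the weights
$W^{(\ell)}_{\cdot,k,\cdot}$ leaving it. So the $\xi_{n,k}$ are conditionally
i.i.d. The outgoing weights are independent of $\CF_\ell$, are centered, and have
a moment of order $q$. Moreover, $|\Phi_{m,c}(f)|\le D(1+\sob{f}^r)$ by
\eqref{eq:growth} and \eqref{eq:morrey}. Since $s_{\ell-1}=qr$, it follows that
$\rho_n\le D(1+R^{(\ell)}_n)$ and that the $\xi_{n,k}$ are conditionally centered.
Proposition~\ref{prop:norm} now gives (i).

Each $\Phi_{m,c}(f)$ is a continuous function of $f(\bx_1),\dots,f(\bx_P)$. The
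induction hypothesis for two channels and the continuous mapping theorem
therefore give (ii), with
$\xi=\sum_{m,c}W^{(\ell)}_{m,1,c}\Phi_{m,c}(\CU^{(\ell)})$ and the weights
independent of $\CU^{(\ell)}$. By \eqref{eq:kernel},
\[
\E\xi^2=\mf_2^{(\ell)}\sum_{m,c}\E\bigl[\Phi_{m,c}(\CU^{(\ell)})^2\bigr]
=\sum_c\sum_{i,j,\mu,\nu}\alpha_{c,i,\mu}\alpha_{c,j,\nu}\,
\CK^{(\ell+1)}_{i,j}(\bx_\mu,\bx_\nu).
\]
This is the variance of the same linear projection of $C^*$ independent copies of
$\CU^{(\ell+1)}$. Lemma~\ref{lem:clt} and the Cram\'er--Wold theorem complete the
induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fd}]
Repeat the proofs of Propositions~\ref{prop:norm} and \ref{prop:fd} with
$(\sum_{i,\mu}|f_i(\bx_\mu)|^p)^{1/p}$ in place of $\sob{f}$. This is again the
$L^p$ norm of a linear image of $f$, it bounds the values $f_i(\bx_\mu)$, and it
satisfies \eqref{eq:comp} by \eqref{eq:growth} alone. Those proofs use no other
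property of the norm.
\end{proof}

\subsection{Functional convergence}\label{sec:tight}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:norm} and \eqref{eq:markov},
$\sob{h^{(\ell)}_c}=O_\PP(1)$ for $c=1,\dots,C^*$. By \eqref{eq:morrey} and the
Arzel\`a--Ascoli theorem, the restrictions to $\CX$ of the functions with
$\sob{f}\le a$ form a relatively compact subset of $\CC(\CX,\RE^{N_\ell})$, for
every $a$. Hence the laws of $(h^{(\ell)}_1,\dots,h^{(\ell)}_{C^*})$ are tight. By
Prokhorov's theorem, every subsequence has a weakly convergent subsequence. By
Proposition~\ref{prop:fd}, every limit point has the finite-dimensional
distributions of $C^*$ independent copies of $\CU^{(\ell)}$. These determine a law
on $\CC(\CX,\RE^{C^*\times N_\ell})$, so the whole sequence converges. The limit
provides the continuous version of $\CU^{(\ell)}$.
\end{proof}

\end{document}
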